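\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\midp}{mid}

\begin{document}
\title{Differentially Private Iterative Consensus\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private consensus, $N$ agents must agree on the mean of their initial values while an adversary reads every message. For real values, Huang, Mitra and Dullerud obtained $\epsilon$-differential privacy with error $O(1/(\epsilon\sqrt{bN}))$ and failure probability $b$, from every initial state. Their method and its successors need a linear state space. Known private methods for curved spaces need a bound on the data, and their error grows with that bound.

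First, we give a mechanism with error $O(\sqrt{\log(1/b)}/(\epsilon\sqrt N))$, for large $N$, on every Hadamard manifold whose curvature is bounded below. It needs no bound on the location or the spread of the values, and the implied constant depends only on the dimension $d$. Next, on symmetric spaces, which include hyperbolic spaces and positive definite matrices, we match the leading constant of the Euclidean Laplace mechanism. Finally, we show that the rate is optimal among all interactive mechanisms, and that on symmetric spaces the asymptotic mean square error is optimal within a factor $1+1/d$.
\end{abstract}

\section{Introduction}

We study how a group of agents can agree on the mean of their values without exposing them, when the values lie in a nonlinear space. Sensors that fuse covariance matrices are one example, and agents that hold hyperbolic embeddings are another. Both state spaces are \emph{Hadamard manifolds}: complete, simply connected and nonpositively curved. The natural mean there is the \emph{barycenter}, which minimizes the sum of squared distances. Consensus on manifolds without privacy is studied in~\cite{TAV}.

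Huang, Mitra and Dullerud~\cite{HMD} introduced private consensus on the real line. They require that moving one initial value by $\delta$ change the probability of any observation by a factor of at most $e^{\epsilon\delta}$. With probability $1-b$, their mechanism converges to within $O(1/(\epsilon\sqrt{bN}))$ of the average. They asked for an extension to nonlinear systems and for a lower bound. Nozari, Tallapragada and Cort\'es~\cite{NTC} later optimized over a larger family of linear mechanisms. The best member perturbs each value once with Laplace noise and then averages.

These guarantees hold uniformly over all initial states. The guarantees that we know on manifolds~\cite{RBS,HMJG,CJH} do not: they calibrate the noise to a bounded region containing the data, or to a bound on the gradients. Curvature presents three obstacles to a uniform guarantee.
\begin{inparaenum}[(1)]
\item Volume may grow exponentially. For small $\epsilon$, an agent then cannot release any point that reliably lies near its own value (Section~\ref{sec:disc}).
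\item An iterative search for a distant barycenter passes through unboundedly many scales, and ordinary composition charges for each of them.
\item The condition number of the sum of squared distances grows with the spread of the values. Standard methods therefore take unboundedly many steps even inside a unit ball.
\end{inparaenum}

In Section~\ref{sec:cs} we overcome these obstacles on every Hadamard manifold with curvature bounded below. The error is $O(\sqrt{\log(1/b)}/(\epsilon\sqrt N))$ from every initial state, under the privacy definition of~\cite{HMD}. There are two main ideas. The first is a nested search whose comparisons are almost all between very close points. Such comparisons reveal very little, so the total privacy cost does not depend on the condition number. The second is a randomized stopping rule which keeps each client's log-likelihood Lipschitz over arbitrarily many scales, and which almost never fires.

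In Section~\ref{sec:sym} we show that on symmetric spaces the error is, up to lower order terms, at most that of averaging $N$ Laplace vectors in $\R^d$. On the line this recovers the accuracy of~\cite{NTC}. The improvement is that the same accuracy survives negative curvature.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:dist} removes the server, and Section~\ref{sec:disc} proves lower bounds. Section~\ref{sec:rel} discusses earlier work and the ideas we borrow, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

Let $M$ be a $d$-dimensional Hadamard manifold with sectional curvature in $[-\kappa^2,0]$, where $\kappa>0$, and fix a public point $o\in M$. If $M$ is flat, $\kappa$ may be taken as small as we like. Multiplying distances by $\kappa$ replaces $\epsilon$ by $\epsilon/\kappa$, so \emph{in all constructions and proofs we take $\kappa=1$}. The letters $C$ and $c$ denote large and small positive constants that depend only on $d$ and may change between occurrences.

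We write $|xy|$ for distance, $B(x,r)$ for the closed ball, $\midp(x,y)$ for the midpoint, and $\log_p$ for the inverse of $\exp_p$. Convexity is along geodesics. Put $f_x(q)=\frac12|qx|^2$. We use the following standard facts~\cite{BH,Pet}.
\begin{enumerate}
\item[(G1)] The map $\log_p$ is $1$-Lipschitz. The distance between two constant-speed geodesics is a convex function of time.
\item[(G2)] $\nabla f_x(q)=-\log_qx$ and $I\preceq\Hess f_x(q)\preceq(1+|qx|)I$.
\item[(G3)] The volume of $B(x,r)$ lies between $cr^d$ and $Cr^de^{(d-1)r}$.
\item[(G4)] If $z$ is the point of a closed convex set $K$ nearest to $x$, then $\langle\log_zx,\log_zw\rangle\le0$ and $|zw|\le|xw|$ for all $w\in K$.
\end{enumerate}
Integrating the gradient from $y$ to $q$ and using (G1) shows that
\begin{equation}\label{eq:sens}
x\mapsto f_x(q)-f_x(y)\quad\text{is $|qy|$-Lipschitz.}
\end{equation}
For $\theta\in M^N$ let $F=\frac1N\sum_if_{\theta_i}$. The barycenter $\bar\theta$ is the minimizer of $F$. By (G2),
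\begin{equation}\label{eq:strong}
F(q)-F(\bar\theta)\ge\tfrac12|q\bar\theta|^2,\qquad |q\bar\theta|\le|\nabla F(q)|.
\end{equation}

We also use Rusciano's theorem~\cite[Theorem 2]{Rus}. An absolutely continuous probability measure on a closed ball of $M$ has a \emph{centerpoint}: a point $p$ of the ball such that every set $\{x:\langle v,\log_px\rangle\le0\}$ has mass at least $1/(d+1)$.

Our noise has density $e^{\psi(z)}\propto(1+z^2)^{-3}$ on $\R$. It satisfies
\begin{equation}\label{eq:psi}
|\psi'|\le3,\qquad|\psi''|\le6,\qquad|\psi(z+h)-\psi(z)|\le6\log(1+|h|)\le6\sqrt{|h|}.
\end{equation}
It has mean zero and a finite fourth moment. For independent samples $\eta_i$, the Fuk--Nagaev inequality~\cite{FN} therefore gives
\begin{equation}\label{eq:FN}
\Pr\Big[\Big|\sum_{i=1}^N\eta_i\Big|>t\sqrt N\Big]\le2e^{-ct^2}+\frac{C}{Nt^4}\qquad(t>0).
\end{equation}

\subsection{Problem Statement}

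There are $N$ clients and a server. Client $i$ starts with a private value $\theta_i=\theta_i(0)\in M$. The parties have independent random coins and communicate in rounds. The adversary's \emph{observation} consists of all messages and all states of the server, and $P_\theta$ denotes its distribution. The clients converge to a \emph{decision} $y\in M$, which is a function of the observation, as it is in~\cite{HMD,NTC}. The following are the definitions of~\cite{HMD}, with $\R$ replaced by $M$.

\begin{definition}[Differential Privacy]
A mechanism is $\epsilon$-differentially private if $P_\theta(E)\le e^{\epsilon|\theta_i\theta_i'|}P_{\theta'}(E)$ for every event $E$ and all $\theta,\theta'\in M^N$ that differ only in one coordinate $i$.
\end{definition}

\begin{definition}[Convergence]
A mechanism converges if $\mathbb E|\theta_i(t)\theta_j(t)|^2\to0$ for all $i,j$ and all initial states.
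\end{definition}

\begin{definition}[Accuracy]
A mechanism is $(b,r)$-accurate if $P_\theta[\,|y\bar\theta|\le r\,]\ge1-b$ for every $\theta\in M^N$.
\end{definition}

\section{A Client-Server Mechanism and its Analysis}\label{sec:cs}

\begin{theorem}\label{thm:main}
Let $N\ge C$, $\epsilon\sqrt N\ge C\kappa\log^2N$ and $1/N\le b\le1/2$. There is an $\epsilon$-differentially private mechanism on $M$ that converges and is
\[
\Big(b,\ \frac{C\sqrt{\log(1/b)}}{\epsilon\sqrt N}\Big)\text{-accurate.}
\]
\end{theorem}

The server learns about the clients through \emph{queries}. A query consists of a $1$-Lipschitz function $\phi:M\to\R$ and a \emph{level} $\tau>0$. Client $i$ replies $\phi(\theta_i)+\tau\sqrt N\eta_i$ with fresh noise $\eta_i$, and the server averages the replies. The right side of~\eqref{eq:FN} bounds the probability that this average is more than $t\tau$ away from $\frac1N\sum_i\phi(\theta_i)$.

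The \emph{cost} of a client's messages is the Lipschitz constant of their log-likelihood, as a function of that client's value. By~\eqref{eq:psi}, a query costs at most $3/(\tau\sqrt N)$.

The mechanism uses four routines. Their constants are taken sufficiently large, in the order in which they appear. The server makes all arbitrary choices by fixed measurable rules.

\paragraph{Search.}
Let $A$ be a compact convex set of diameter at most $2$, and let $G$ be convex and $L$-Lipschitz on $A$. Let the \emph{tolerance} $e(h)$ be a positive multiple of $\sqrt h$, and put $\gamma=10^{-4}/d$. For $y\in A$, the call $S_k(y,h)$ returns $y$ if $k=0$ or $Lh\le e(h)$. Otherwise it proceeds as follows.
\begin{enumerate}[(i)]
\item Take a maximal $\gamma h$-separated subset of $A\cap B(y,4h)$, and compute $S_{k-1}(y',\gamma h)$ for each of its points $y'$.
\item Select one of the results, $y^+$. The selection is \emph{correct} if $G(y^+)$ exceeds the least value of $G$ among the results by at most $e(h)$.
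\item Return $S_k(\midp(y,y^+),3h/4)$.
\end{enumerate}
Calls linked by (iii) form a \emph{chain}. By induction, $S_k(y,h)$ lies within $10h$ of $y$. Indeed, the results in (i) lie within $4h+10\gamma h\le5h$ of $y$, and $5h/2+10\cdot3h/4=10h$.

\paragraph{Minimize.}
Here $G$ is $F$ plus a function known to the server, and $G$ is $\Lambda$-strongly convex on $A$. The parameters are a precision $\rho\le1$ and a confidence $\lambda\ge1$. Start from any $y\in A$. Let $R$ run through the numbers $2^j\rho$, from the least one that is at least $2$ down to $2\rho$. For each $R$, replace $y$ by $S_{d+1}(y,R)$, computed with tolerance
\[
e(h)=\Lambda R^{3/2}\sqrt h/160 .
\]
To make the selection in a call $S_k(y,h)$, the server asks one query for each result $q$. The query is $\phi(x)=(f_x(q)-f_x(y))/(5h)$, which is $1$-Lipschitz by~\eqref{eq:sens}. Its level is $\omega\tau_0$, where
\[
\omega=(R/\rho)^{1/2}(R/h)^{1/4}\ge1,\qquad\tau_0=\frac{\Lambda\rho}{1600\lambda}.
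\]
The server selects the result with the least estimate of $G(q)-G(y)$.

\paragraph{Halve.}
The input is a point $p$ and a radius $J\ge1$. Put a uniform weight on $B(p,J+1)$. For $t=1,\dots,T$, where $T=\lceil C(J+\log N)\rceil$, do the following.
\begin{enumerate}[(i)]
\item Let $p_t$ be a centerpoint of the normalized weight.
\item Run Minimize for $G_t=F+J^2f_{p_t}$ on $B(p_t,1)$, with $\Lambda=J^2$, $\rho=1/(80J)$ and $\lambda=C$. Call the result $\hat x_t$.
\item Halve the weight on $H_t=\{x:\langle\log_{p_t}\hat x_t,\log_{p_t}x\rangle\le0\}$.
\end{enumerate}
Then draw $\lceil C\log(JN)\rceil$ independent uniform indices $t$. For each of them, ask the \emph{closing query} $(f_x(\hat x_t)-f_x(p))/(3J)$ at level $J/(96\lambda_J)$, where $\lambda_J=CJ^{1/4}\sqrt{\log N}$. Replace $p$ by the sampled point $\hat x_t$ with the least answer.

\paragraph{Filter.}
Fix a maximal $1$-separated set $X\subset M$ and put $a=C\log N/\sqrt N$. The filter is run by a client that holds a value $\xi\in X$ during a sequence of calls to Halve. For $x\in X$, let $g_k(x)$ be the log-likelihood, under the value $x$, of this client's replies to the Minimize queries of the $k$th call. Starting from $m_0=0$, define on $X$
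\begin{align*}
\ell_k&=m_{k-1}+g_k,&\underline\ell_k(x)&=\inf_{x'\in X}\big(\ell_k(x')+a|xx'|\big),\\
Z_k&=\{\underline\ell_k<\ell_k\},&c_k(x)&=\log\big(1-\tfrac12e^{-a\dist(x,Z_k)}\big),
\end{align*}
and $m_k=\underline\ell_k+c_k$. Here $c_k=0$ if $Z_k$ is empty. All these objects are determined by the messages. After the $k$th call, the client sends ``continue'' with probability $e^{m_k(\xi)-\ell_k(\xi)}$, and otherwise sends ``stop''.

\paragraph{The mechanism.}
Let $J_*$ be the least power of two that is at least $N^2$, and fix $\sigma\in(0,1)$.
\begin{enumerate}
\item The server asks the query $\phi(x)=|ox|$ at level $1$, and sets $D$ to $N$ plus the absolute value of the answer. From now on it uses $D+\max_{q\in A}|oq|$ as its Lipschitz bound for $F$ on a set $A$.
\item Client $i$ secretly draws $\xi_i\in X$ with probability proportional to $(2-|\theta_i\xi_i|)_+$. It uses $\xi_i$ in place of $\theta_i$ during this step only. Starting from $p=o$, the server runs Halve for the powers of two $J$, from the least one that is at least $\max(D,J_*)$ down to $J_*$. Each client runs the filter. If any client sends ``stop'', the decision is $o$ and the mechanism jumps to Step 5.
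\item The server runs Halve for $J=J_*,J_*/2,\dots,1$, without the filter.
\item The server runs Minimize for $F$ on $B(p,1)$, with $\Lambda=1$, $\lambda=C\sqrt{\log(1/b)}$ and $\rho=C\lambda/(\epsilon\sqrt N)$. The result is the decision $y$.
\item In each later round, every client moves its state a fraction $\sigma$ of the way along the geodesic to the decision.
\end{enumerate}

\subsection{Analysis}

We assume the hypotheses of Theorem~\ref{thm:main}. The first estimate holds in every execution, whether or not the answers are accurate. It does not involve $L$.

\begin{prop}\label{prop:count}
The queries of one run of Minimize satisfy $\sum\omega^{-1/2}\le C$. In particular, the run costs at most $C\lambda/(\Lambda\rho\sqrt N)$.
\end{prop}
\begin{proof}
Let $j\ge1$. A query with $\omega\le2^j$ has $R\le4^j\rho$ and $h\ge2^{-4j}R$. This leaves at most $2j$ values of $R$. For each of them, a chain contains at most $Cj$ calls with $h$ in this range. By (G3), each call starts at most $C$ chains of lower depth and asks at most $C$ queries. So at most $Cj^{d+2}$ queries have $\omega\le2^j$, and summing over $j$ gives the first claim. The cost is at most $\sum3/(\omega\tau_0\sqrt N)$.
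\end{proof}

Consider a call to Halve in Step 2, with radius $J_k$. Here $T\le CJ_k$ and $\tau_0=cJ_k$. Hence the noise scales $s=\omega\tau_0\sqrt N$ of its Minimize queries satisfy
\begin{equation}\label{eq:scales}
\sum s^{-1/2}\le\frac{C\sqrt{J_k}}{N^{1/4}},\qquad\sum s^{-1}\le\frac C{\sqrt N},\qquad\sum s^{-2}\le\frac C{J_kN}.
\end{equation}
By~\eqref{eq:psi}, in every execution,
\begin{equation}\label{eq:det}
|g_k(x)-g_k(x')|\le C\min\Big(\frac{|xx'|}{\sqrt N},\ \frac{\sqrt{J_k|xx'|}}{N^{1/4}}\Big).
\end{equation}
By induction, $\ell_k$ and $\underline\ell_k$ are bounded below by a negative multiple of $1+\sqrt{|ox|}$. So the infimum in the filter is finite.

\begin{lemma}[Privacy]\label{lem:priv}
The mechanism is $\epsilon$-differentially private.
\end{lemma}
\begin{proof}
The likelihood of an observation depends on $\theta_i$ only through the factors belonging to the messages of client $i$. It suffices to show that the costs of Steps 1--4 add up to at most $\epsilon$.

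The closing queries of a call to Halve cost at most $CJ^{-1/2}\log^2N/\sqrt N$, which is summable over powers of two. Its Minimize queries cost at most $C(J+\log N)/(J\sqrt N)$, and Step 3 makes $O(\log N)$ calls. So Steps 1 and 3 cost at most $C\log^2N/\sqrt N$. Step 4 costs at most $\epsilon/2$, by Proposition~\ref{prop:count} and the choice of $\rho$.

In Step 2, first regard the likelihood as a function of $\xi_i$, and set the closing queries aside. By induction, after $k$ messages ``continue'' the log-likelihood is $m_k$. The envelope $\underline\ell_k$ is $a$-Lipschitz. The function $t\mapsto\log(1-\frac12e^{-t})$ is $1$-Lipschitz on $[0,\infty)$, so $c_k$ is $a$-Lipschitz too. Thus $m_k$ is $2a$-Lipschitz for every $k$, and by~\eqref{eq:det} $\ell_k$ is $3a$-Lipschitz.

Checking points inside and outside $Z_k$ separately, we see that the probability of ``stop'' equals
\begin{equation}\label{eq:stop}
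\big(1-\tfrac12e^{-(\ell_k-\underline\ell_k)}\big)\,e^{-a\dist(\cdot,Z_k)}.
\end{equation}
This either vanishes identically or has a $5a$-Lipschitz logarithm. So the log-likelihood after a ``stop'' is $8a$-Lipschitz. With the closing queries restored, the likelihood $Q$ of Step 2 has an $\alpha$-Lipschitz logarithm on $X$, where $\alpha=C\log^2N/\sqrt N\le1$.

As a function of the true value $x\in M$, the likelihood is $\bar Q(x)=\sum_\xi w_x(\xi)Q(\xi)$, where $w_x$ is the rounding distribution. By (G3), $w_x$ is supported on at most $C$ points. Its normalizing constant is at least $1$, because $X$ is maximal. Hence $\|w_x-w_{x'}\|_1\le C|xx'|$. If $|xx'|\le1$, both supports lie in $B(x,3)$, where $Q$ takes values in some interval $[Q_0,e^{6\alpha}Q_0]$. Then
\[
|\bar Q(x)-\bar Q(x')|\le C|xx'|(e^{6\alpha}-1)Q_0,\qquad\bar Q(x),\bar Q(x')\ge Q_0 .
\]
Subdividing geodesics shows that $\log\bar Q$ is $C\alpha$-Lipschitz on $M$. The total cost is at most $\epsilon/2+C\log^2N/\sqrt N\le\epsilon$.
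\end{proof}

\begin{lemma}[Convergence]
The mechanism converges.
\end{lemma}
\begin{proof}
Every search terminates, since $Lh\le e(h)$ for small $h$. So Step 5 begins after finitely many rounds. Until then the states do not move. Afterwards, by (G1), each round multiplies $|\theta_i(t)\theta_j(t)|$ by at most $1-\sigma$. Dominated convergence finishes the proof.
\end{proof}

For accuracy we analyze the routines in turn, assuming that the server's Lipschitz bounds are valid.

\begin{prop}\label{prop:search}
Suppose that a minimizer of $G$ on $A$ lies within $h$ of $y$, and that all selections are correct. Then $G(S_{d+1}(y,h))\le\min_AG+20e(h)$.
\end{prop}
\begin{proof}
Let $K_t=\{q\in A:G(q)\le t\}$. Say that a call $S_k(y,h)$ \emph{misses} $t$ if $\dist(y,K_t)\le h$ but its result has $G>t+20e(h)$. A call with $Lh\le e(h)$ misses nothing. We show that a miss at depth $d+1$ yields $d+1$ almost orthogonal tangent vectors.

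\emph{One miss produces another.} Suppose that a call of depth $k\ge1$ misses $t_0$. Let $S_k(y,h)$ now denote the last call in its chain that misses some $t\ge t_0$. This call carries out (i)--(iii). Choose $z_0\in K_t$ with $|yz_0|\le h$, and put
\[
x=\midp(z_0,y^+),\qquad y^*=\midp(y,y^+),\qquad t_1=t+2e(h).
\]
By (G1), $|xy^*|\le h/2$. The next call $S_k(y^*,3h/4)$ has the same result, whose value exceeds $t+20e(h)\ge t_1+20e(3h/4)$. That call does not miss $t_1$, so $\dist(y^*,K_{t_1})>3h/4$. Therefore $\dist(x,K_{t_1})>h/4$.

Let $z$ be the point of $K_t$ nearest to $x$. Then $|zx|>h/4$ and $G(x)>t+2e(h)$. By convexity,
\[
G(y^+)\ge2G(x)-t>G(x)+2e(h).
\]
The selection was correct, so every result in (i) has value greater than $G(x)+e(h)\ge G(x)+20e(\gamma h)$.

By (G4), $|z_0z|\le|z_0x|\le3h$. So the segment $[z,x]$ lies in $K_{G(x)}\cap B(y,4h)$. Some point $y'$ of the separated set is within $\gamma h$ of $\midp(z,x)$. The call $S_{k-1}(y',\gamma h)$ therefore misses $G(x)$.

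\emph{Iteration.} If the proposition fails, the initial call misses $\min_AG$. Repeating the argument gives segments $[z_j,x_j]$ for $1\le j\le d+1$, with lengths $\delta_j$ and midpoints $w_j$. The thresholds never decrease. So for $j<l$, the point $z_l$ is the nearest point to $x_l$ in a convex set that contains $z_j$ and $x_j$. By (G4),
\begin{equation}\label{eq:obtuse}
\langle\log_{z_l}x_l,\log_{z_l}x_j\rangle\le0,\qquad\langle\log_{z_l}x_l,\log_{z_l}z_j\rangle\le0 .
\end{equation}
A later call $S_k(y_1,h_1)$ in the chain of $S_k(y,h)$ has $|yy_1|\le10(h-h_1)$. By induction, all segments obtained from $S_k(y,h)$ lie in $B(y,10h)$. Apply this to the call $S_{k-1}(y',\gamma h)$ and recall that $h<4|zx|$. It follows that all segments after the $j$th lie in $B(w_j,44\gamma\delta_j)$.

\emph{The dimension bound.} Define vector fields on $A$ by
\[
u_j(q)=\frac{\log_qx_j-\log_qz_j}{\delta_j},\qquad v_j(q)=\frac{\log_qx_j+\log_qz_j}{\delta_j}.
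\]
By (G2), their covariant derivatives have norm at most $6/\delta_j$. We have $|u_j|\le1$ and $v_j(w_j)=0$, and $u_j$ is the unit tangent along the $j$th segment. Put $\nu=264\gamma$. For $j<l$, Equation~\eqref{eq:obtuse} gives
\[
|\langle u_l,u_j\rangle|\le|\langle u_l,v_j\rangle|\le\nu\quad\text{at }z_l .
\]
Moving from $z_l$ to $w_l$ changes $\langle u_l,u_j\rangle$ by at most $\nu$, because $u_l$ is parallel along the way. Moving on to $w_{d+1}$ changes it by at most $2\nu$. So at $w_{d+1}$, the Gram matrix of $u_1,\dots,u_{d+1}$ has off-diagonal entries of size at most $4\nu$ and diagonal entries at least $(1-\nu)^2$. It is strictly diagonally dominant, hence nonsingular. This is impossible in dimension $d$.
\end{proof}

\begin{prop}\label{prop:min}
Let $x^*$ minimize $G$ on $A$. Except with probability $C(e^{-c\lambda^2}+1/(N\lambda^4))$, Minimize returns a point $y$ with $G(y)\le G(x^*)+\Lambda\rho^2/2$ and $|yx^*|\le\rho$.
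\end{prop}
\begin{proof}
Apply~\eqref{eq:FN} with $t=\lambda\omega$ to each query, conditionally on the past. By Proposition~\ref{prop:count}, these probabilities sum to at most the stated bound in every execution. Outside this event, each answer errs by at most $\lambda\omega^2\tau_0=e(h)/(10h)$. Then each estimate of $G(q)-G(y)$ errs by at most $e(h)/2$, so all selections are correct.

If $|yx^*|\le R$ before a search, Proposition~\ref{prop:search} bounds the gap in $G$ afterwards by $20e(R)=\Lambda R^2/8$. Strong convexity then gives $|yx^*|\le R/2$. The last search has $R=2\rho$.
\end{proof}

\begin{prop}\label{prop:halve}
If $|p\bar\theta|\le J$, then Halve returns a point within $J/2$ of $\bar\theta$, except with probability $1/(50N\sqrt J)$.
\end{prop}
\begin{proof}
Let $K=B(\bar\theta,1/80)$, and normalize the initial weight to $1$. By (G3), $K$ starts with weight at least $e^{-CJ}$. Each iteration multiplies the total weight by at most $1-1/(2d+2)$. If $n$ of the sets $H_t$ meet $K$, then $2^{-n}e^{-CJ}\le e^{-T/(2d+2)}$. By the choice of $T$, this gives $n\ge T/(4d+4)$.

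By Proposition~\ref{prop:min}, each run of Minimize fails with conditional probability at most $1/(16d+16)$. By Azuma's inequality, at most $T/(8d+8)$ runs fail, except with probability $e^{-cT}$. Then at least $T/(8d+8)$ indices $t$ are \emph{good}, meaning that the run succeeds and $H_t$ meets $K$.

Fix a good $t$. Let $x$ minimize $G_t$ on $B(p_t,1)$, and put $v=\log_{p_t}x$. Since $|p_t\bar\theta|\le3J$ and $H_t$ meets $K$, (G1) gives
\[
\langle v,\log_{p_t}\bar\theta\rangle\le\tfrac1{80}+3J\rho=\tfrac1{20}.
\]
The optimality condition at $x$ reads $\nabla F(x)=\Lambda'\log_xp_t$, where $\Lambda'\ge J^2$, and $\Lambda'=J^2$ if $|v|<1$. Strong convexity of $f_{\bar\theta}$ along $[p_t,x]$ gives
\[
\langle\log_xp_t,\log_x\bar\theta\rangle+\langle v,\log_{p_t}\bar\theta\rangle\ge|v|^2 .
\]
By convexity of $F$,
\[
0\le F(x)-F(\bar\theta)\le-\langle\nabla F(x),\log_x\bar\theta\rangle\le\Lambda'\big(\tfrac1{20}-|v|^2\big).
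\]
So $|v|<1$, $\Lambda'=J^2$ and $G_t(x)\le F(\bar\theta)+J^2/20$. Hence $F(\hat x_t)\le G_t(\hat x_t)\le F(\bar\theta)+J^2/16$.

The sample contains a good index, except with probability $(JN)^{-2}$. By~\eqref{eq:FN} with $t=\lambda_J$, all sampled values $F(\hat x_t)-F(p)$ are estimated within $J^2/32$, except with probability $1/(100N\sqrt J)$. The returned point then has $F\le F(\bar\theta)+J^2/8$, and~\eqref{eq:strong} applies.
\end{proof}

\begin{prop}\label{prop:filter}
A given client sends ``stop'' with probability at most $Ce^{-N}$.
\end{prop}
\begin{proof}
Condition on Step 1 and on all rounded values, and let $\xi$ be this client's rounded value. For the analysis, let Step 2 run to its end regardless of ``stop'' messages. Its radii are $J_1>J_2>\dots\ge J_*$.

\emph{Large scales reveal little near $\xi$.} Fix a call $j$, a power of two $R\in[J_*,J_j]$, and points $x,x'\in X\cap B(\xi,2R)$. A query with noise scale $s$ contributes $\psi(\eta+h)-\psi(\eta+h')$ to $g_j(x)-g_j(x')$. Here $h,h'$ are determined by the past, $|h|,|h'|\le2R/s$, and $|h-h'|\le|xx'|/s$.

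This contribution has size at most $3|xx'|/s$. The function $h\mapsto\mathbb E\psi(\eta+h)$ is even, and its second derivative has size at most $6$. So the conditional mean of the contribution has size at most $12R|xx'|/s^2$. By~\eqref{eq:scales} and Azuma's inequality, except with probability $2e^{-u}$,
\[
|g_j(x)-g_j(x')|\le C|xx'|\Big(\frac R{J_jN}+\sqrt{\frac u{J_jN}}\Big).
\]
By (G3) there are at most $e^{CR}$ such pairs. Take $u$ to be a large multiple of $\sqrt{RJ_j}$, and sum over all pairs, all $R$ and all $j$. Except with probability $Ce^{-J_*}$, we have for all of them
\begin{equation}\label{eq:near}
|g_j(x)-g_j(x')|\le C(R/J_j)^{1/4}\,|xx'|/\sqrt N .
\end{equation}
Assume~\eqref{eq:near} from now on. We claim that for all $k$, all $x\in X\cap B(\xi,J_k)$ and all $\delta>0$,
\begin{equation}\label{eq:osc}
\sum_{j\le k}\ \sup_{x'\in X\cap B(x,\delta)}|g_j(x)-g_j(x')|\le a\delta/2 .
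\end{equation}
Let $R$ be the least power of two that is at least $\max(J_k,\delta)$. By~\eqref{eq:near}, the terms with $J_j\ge R$ sum to at most $C\delta/\sqrt N$. All other terms have $J_j<\delta$. Those with $J_j\le\delta/\sqrt N$ sum to at most $C\delta/\sqrt N$, by the second bound in~\eqref{eq:det}. The remaining $O(\log N)$ terms are each at most $C\delta/\sqrt N$, by the first bound. The choice of $a$ now gives~\eqref{eq:osc}.

\emph{The envelope is inactive near $\xi$.} We prove by induction on $k$ that $Z_k$ does not meet $B(\xi,J_k)$. Let $x\in X\cap B(\xi,J_k)$. Unrolling the definitions gives
\begin{align}
\ell_k(x)&\le\sum_{j\le k}g_j(x)+\sum_{j<k}c_j(x),\label{eq:const}\\
\underline\ell_k(x)&=\inf\Big(\sum_{j\le k}g_j(x_j)+\sum_{j<k}c_j(x_{j+1})+a\sum_{j\le k}|x_jx_{j+1}|\Big),\label{eq:path}
\end{align}
where the infimum is over $x_1,\dots,x_k\in X$, with $x_{k+1}=x$. Fix such a sequence, with total length $\delta=\sum_j|x_jx_{j+1}|$. All its points lie in $B(x,\delta)$.

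For $j<k$, the induction hypothesis gives $\dist(x,Z_j)\ge J_j/2$. It follows that
\[
|c_j(x)-c_j(x_{j+1})|\le4\delta/J_j .
\]
If $\delta>J_j/4$, this holds because $c_j$ takes values in $[-\log2,0]$. Otherwise both points are at least $J_j/4$ from $Z_j$, and the derivative of $\log(1-\frac12e^{-at})$ lies between $0$ and $ae^{-at}\le1/t$.

These differences sum to at most $4\delta/J_*\le a\delta/2$. Together with~\eqref{eq:osc}, this shows that the bracket in~\eqref{eq:path} is at least the right side of~\eqref{eq:const}. Hence $x\notin Z_k$, which completes the induction.

By~\eqref{eq:stop}, the stopping probabilities now sum to at most $\sum_ke^{-aJ_k}\le Ce^{-N}$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:acc}
With probability at least $1-b$, the server's Lipschitz bounds are valid and $|y\bar\theta|\le C\sqrt{\log(1/b)}/(\epsilon\sqrt N)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:FN}, $D\ge2+\frac1N\sum_i|o\theta_i|$, except with probability $1/(10N)$. In that case the Lipschitz bounds are valid for both $\theta$ and $\xi$. By~\eqref{eq:strong} and (G1), the barycenter $\bar\xi$ of the rounded values satisfies $|o\bar\xi|\le D$ and $|\bar\xi\bar\theta|\le2$.

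Proposition~\ref{prop:halve}, applied to $\xi$, shows that Step 2 ends within $J_*/2$ of $\bar\xi$, hence within $J_*$ of $\bar\theta$. Applied to $\theta$, it shows that Step 3 ends within $1/2$ of $\bar\theta$. The failure probabilities of all these calls sum to at most $1/(5N)$. By Proposition~\ref{prop:filter}, some client stops with probability at most $1/(10N)$. By Proposition~\ref{prop:min}, Step 4 then ends within $\rho$ of $\bar\theta$, except with probability $b/2$. The total failure probability is at most $b$.
\end{proof}

The three lemmas prove Theorem~\ref{thm:main}.

\section{A Sharper Mechanism for Symmetric Spaces}\label{sec:sym}

In this section $M$ is a symmetric space, so its curvature tensor is parallel. Examples are $\R^d$, hyperbolic space, and the positive definite matrices with the affine-invariant metric. Let $\zeta_1,\dots,\zeta_N$ be independent vectors in $\R^d$ with density proportional to $e^{-\epsilon|z|}$, and let $\bar\zeta$ be their average. This is the error of the one-shot Laplace mechanism in $\R^d$, and $\mathbb E|\bar\zeta|^2=d(d+1)/(\epsilon^2N)$.

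\begin{theorem}\label{thm:sym}
Let $N\ge C$ and $\beta=\big(\kappa\log^2N/(\epsilon\sqrt N)\big)^{1/3}\le c$. There is a $(1+2\beta)\epsilon$-differentially private mechanism that converges and, from every initial state, satisfies
\[
|y\bar\theta|\le|\bar\zeta|+\frac{C\beta}{\epsilon\sqrt N}
\]
with probability at least $1-3/N$.
\end{theorem}

Put $\rho_1=C\sqrt{\log N}/(\beta\epsilon\sqrt N)$, which is at most $C\beta^2$. The mechanism is as follows.
\begin{enumerate}[(i)]
\item Run Steps 1--4 with privacy $\beta\epsilon$ and $b=1/N$. Call the resulting decision $p$.
\item Client $i$ sends $z_i=\log_p\theta_i+\zeta_i$, in an orthonormal frame at $p$. Let $\bar z$ be the average of these messages.
\item Put $\tilde f_x=f_x+\langle\log_px,\log_p\cdot\rangle$ and
\[
G=\frac1N\sum_i\tilde f_{\theta_i}-\langle\bar z,\log_p\cdot\rangle=F-\langle\bar\zeta,\log_p\cdot\rangle .
\]
Run Minimize for $G$ on $B(p,\rho_1)$, with $\tilde f_x$ in place of $f_x$ in the queries. Use $\Lambda=1/2$, $\lambda=C\sqrt{\log N}$ and $\rho=C\beta/(\epsilon\sqrt N)$, and add $1$ to the Lipschitz bound for $F$. The result is the decision, and Step 5 follows.
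\end{enumerate}

\subsection{Analysis}

\begin{prop}\label{prop:hess}
On a symmetric space, $\|\Hess f_x-\Hess f_{x'}\|\le C|xx'|$ and $\|\Hess\langle v,\log_p\cdot\rangle\|\le C|v|$ at every point.
\end{prop}
\begin{proof}
For $u\in T_qM$, let $\mathcal R_u$ be the operator $w\mapsto-\mathrm{Rm}(w,u)u$. It is quadratic in $u$, and $0\preceq\mathcal R_u\preceq|u|^2I$. The Jacobi equation has constant coefficients in a parallel frame. Solving it gives $\Hess f_x(q)=\varphi(\mathcal R_u^{1/2})$, where $u=\log_qx$ and $\varphi(t)=t\coth t$.

A positive semidefinite matrix function on $\R^d$ with bounded second derivatives has a Lipschitz square root, with a constant that depends only on $d$ and the bound~\cite[Theorem 5.2.3]{SV}. Since $\varphi$ is $1$-Lipschitz, it is also $1$-Lipschitz on symmetric matrices in the Hilbert--Schmidt norm. Together with (G1), this proves the first claim. The second follows because $\langle v,\log_p\cdot\rangle=-\frac{d}{dt}f_{\exp_ptv}$ at $t=0$.
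\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Step (i) costs at most $\beta\epsilon$. Step (ii) costs at most $\epsilon$, by (G1). The function $\tilde f_x-\tilde f_{x'}$ has zero gradient at $p$, and by Proposition~\ref{prop:hess} its Hessian has norm at most $C|xx'|$. So its gradient on $B(p,\rho_1)$ has norm at most $C\rho_1|xx'|$. The queries of Step (iii) are therefore $C\rho_1$-Lipschitz. By Proposition~\ref{prop:count} they cost at most $C\rho_1\lambda/(\rho\sqrt N)$, which is at most $\beta\epsilon$ by the choice of $\rho$. This proves privacy. Convergence is proved as before.

By Lemma~\ref{lem:acc} and the Fuk--Nagaev inequality for the coordinates of $\bar\zeta$, with probability $1-2/N$ the Lipschitz bounds are valid and $|p\bar\theta|,|\bar\zeta|\le\rho_1/2$. Then $G$ is $\frac12$-strongly convex on $M$, by Proposition~\ref{prop:hess}. At its minimizer $x^*$, (G1) gives $|\nabla F(x^*)|\le|\bar\zeta|$. By~\eqref{eq:strong}, $|x^*\bar\theta|\le|\bar\zeta|$, so $x^*\in B(p,\rho_1)$. Proposition~\ref{prop:min} gives $|yx^*|\le\rho$, except with probability $1/N$.
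\end{proof}

\section{A Distributed Mechanism}\label{sec:dist}

Suppose now that the clients form a connected graph and there is no server. As in~\cite{HMD}, the adversary sees all channels and the internal states of an arbitrary set of compromised clients. One designated client performs the server's computations. Queries, replies and the decision are relayed along a spanning tree.

\begin{lemma}
Theorems~\ref{thm:main} and~\ref{thm:sym} hold in this model, with privacy for every uncompromised client.
\end{lemma}
\begin{proof}
The decision has the same distribution as before, and each round is replaced by finitely many rounds. The relayed messages and the server's state are functions of the original observation. Now add the values and coins of the compromised clients to the observation. The likelihood still depends on an uncompromised value $\theta_i$ only through the messages of client $i$. So the cost bounds are unchanged.
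\end{proof}

The target is the unweighted barycenter, and the graph needs no spectral condition.

\section{Discussion on Results}\label{sec:disc}

The following bounds apply to all mechanisms of Section~\ref{sec:pre}, including those with infinitely many rounds. They adapt known Euclidean arguments.

\begin{lemma}[Lower bounds]\label{lem:low}
For $\epsilon$-differentially private mechanisms on $M$, the following hold.
\begin{enumerate}[(i)]
\item If $e^{-N}\le b\le1/4$, then $(b,r)$-accuracy requires $r\ge\sqrt{\log(1/b)}/(5\epsilon\sqrt N)$.
\item For fixed $\epsilon$ and $W>0$, every sequence of mechanisms satisfies
\[
\liminf_{N\to\infty}\ \sup_\theta\ \mathbb E\min\big(\epsilon^2N|y\bar\theta|^2,W\big)\ge\frac{d^2}{1+C/W}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since the parties have independent coins, likelihood ratios factor over the clients. That is, for any reference state $\theta^0$ we have $dP_\theta/dP_{\theta^0}=\prod_iQ_i(\theta_i)$, where $Q_i$ is the ratio obtained by changing coordinate $i$ alone. For finitely many rounds this is the chain rule. It passes to the limit by martingale convergence, because privacy bounds the ratios. By privacy and extension from a countable dense set, we may take each $\log Q_i$ to be $\epsilon$-Lipschitz.

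(i) Let $P_0$ and $P_1$ correspond to all clients starting at $x$ and at $x'$ respectively, where $|xx'|=\delta>2r$. Take $P_0$ as the reference, and put $U_i=Q_i(x')-1$. Then $|U_i|\le u:=e^{\epsilon\delta}-1$. For each set $S$ of clients, $\prod_{i\in S}(1+U_i)$ is a likelihood ratio and has mean $1$. By inclusion--exclusion,
\begin{equation}\label{eq:orth}
\mathbb E_0\prod_{i\in S}U_i=0\qquad(S\ne\emptyset).
\end{equation}
Since $(1+U_i)^2\le1+u^2+2U_i$, we get $\mathbb E_0(dP_1/dP_0)^2\le(1+u^2)^N$. Cauchy--Schwarz on the event $|yx'|\le r$ gives $(1-b)^2\le be^{Nu^2}$. So $u^2\ge\log(1/b)/(2N)$. Let $\delta$ decrease to $2r$, and use $\log(1+t)\ge t\log2$ on $[0,1]$.

(ii) Let $R=\sqrt W/(2\epsilon\sqrt N)$. Draw $z\in T_oM$ from a smooth density $\pi$ supported in the ball of radius $R$, with $\mathbb E|\nabla\log\pi|^2\le C/R^2$. Start all clients at $\exp_oz$. Let $\hat z$ be the projection of $\log_oy$ onto that ball, so that $|\hat z-z|\le\min(|y\bar\theta|,2R)$.

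The scores $s_i=\nabla_z\log Q_i(\exp_oz)$ exist almost surely and have norm at most $(1+o(1))\epsilon$. Taking difference quotients in~\eqref{eq:orth} for $|S|\le2$ shows that, given $z$, they have mean zero and are pairwise orthogonal in $L^2$. Integration by parts gives
\[
d=\mathbb E\Big\langle\hat z-z,\ \nabla\log\pi+\sum_is_i\Big\rangle .
\]
By Cauchy--Schwarz, $d^2\le\mathbb E|\hat z-z|^2\,\big((1+o(1))\epsilon^2N+C/R^2\big)$.
\end{proof}

Part (i) shows that Theorem~\ref{thm:main} has the optimal dependence on $\epsilon$, $N$ and $b$. On a symmetric space, apply Theorem~\ref{thm:sym} with $\epsilon$ reduced by a factor $1-o(1)$. The quantity in part (ii) is then asymptotically at most $d(d+1)$ for every $W$, while the lower bound tends to $d^2$ as $W\to\infty$. In this sense the mean square error is optimal within a factor $1+1/d$.

The lower bound on curvature cannot simply be dropped. Suppose that a mechanism is $\epsilon$-differentially private and $(1/2,r)$-accurate. Compare the state in which all clients are at $o$ with the states in which they are all at one point of $B(o,R)$. The usual packing argument~\cite{HT} shows that a $3r$-separated subset of $B(o,R)$ has at most $2e^{\epsilon NR}$ points. On the Hadamard surface with polar metric $dt^2+t^2e^{2t^2}d\alpha^2$, this fails for large $R$, whatever $\epsilon$, $N$ and $r$ are.

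With $N=1$, the same bound applies to a single client that perturbs its own value. In hyperbolic space of curvature $-1$ with $\epsilon<d-1$, no private perturbation stays within a fixed distance of every input with probability $1/2$. This is why the approach of~\cite{HMD,NTC} does not carry over.

\section{Related Work}\label{sec:rel}

The closest results for our problem are~\cite{HMD} and~\cite{NTC}, both on the line. The privacy notion is also known as metric or Lipschitz privacy~\cite{CABP,KHP}, and the Euclidean noise $e^{-\epsilon|z|}$ is studied in~\cite{HT,KHP}. Secretly correlated noise can beat the rate $1/\sqrt N$~\cite{PACZ}, but it needs a resource that this model does not provide.

On manifolds, Reimherr, Bharath and Soto~\cite{RBS} release the barycenter through a trusted curator, with error proportional to the radius of a ball that contains the data. Han et al.~\cite{HMJG} add noise to bounded Riemannian gradients. The closest work without a curator is that of Chang, Jiang and Hu~\cite{CJH}. They randomize gradients in tangent spaces and prove a central limit theorem, which covers population barycenters when the data and the queries lie in bounded regions. These papers bound the privacy loss over such a region. Our guarantee is the metric one, and both privacy and accuracy hold on all of $M^N$.

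Several ingredients are borrowed. Halve combines Rusciano's cutting plane method~\cite{Rus} with proximal steps and the error tolerance of weighted majority~\cite{LW}. Search is a nested form of pattern search~\cite{HJ}. Its almost orthogonal segments resemble the strainers of Burago, Gromov and Perelman~\cite{BGP}. Heavy-tailed noise appears in~\cite{NRS}, and its slowly growing privacy loss is exploited in~\cite{Fin}.

Privacy filters were introduced in~\cite{RRUV}. Filters that track the realized loss are studied in~\cite{TVC}, which also discusses an earlier one due to Pan. Lipschitz envelopes of likelihoods are used in~\cite{BCSZ} to extend private algorithms. Our filter applies such an envelope repeatedly during an interaction, and makes the act of stopping private as well.

Lower bounds of order $1/\sqrt N$ for private averaging go back to~\cite{BNO,MMP,CSS}. Lemma~\ref{lem:low}(ii) is the van Trees argument~\cite{GL}, which was applied to local privacy in~\cite{BCO}.

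\section{Conclusions and Future Directions}\label{sec:con}

Private consensus attains the optimal Euclidean rate on every Hadamard manifold with curvature bounded below, uniformly over all initial states. On symmetric spaces it also attains the leading constant of the Euclidean Laplace mechanism.

The results concern privacy and accuracy, and we have not tried to make the mechanisms efficient. The constants $C$ that we obtain grow faster than exponentially in $d$, the server computes centerpoints, and the number of rounds grows with the distance of the values from $o$. Three questions remain open. Can the constant in Theorem~\ref{thm:main} be made linear in $d$ without symmetry? Can the factor $1+1/d$ be closed? What is the best accuracy when $\epsilon\sqrt N$ is smaller than $\kappa$?

\end{document}
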